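# Regret bounds for assortment optimization under the capacitated MNL model with an arbitrary popularity ranking

Claude

*Autonomous unpublished manuscript*

**Keywords:** Assortment optimization, Incomplete information, Multinomial logit model, Random permutations, Regret bounds

## Abstract

This note studies how the difficulty of learning an optimal assortment under the capacitated multinomial logit model depends on the *popularity ranking* of the products, that is, on the order of their preference parameters. For $N$ products and horizon $T$, the known $\sqrt{NT}$ lower bound for arbitrary revenues uses instances in which popularity is ordered exactly opposite to revenue. We ask what happens for the other rankings. For distinct revenues and long horizons, we show that the regret is governed by an explicit combinatorial index of the ranking. One policy attains this rate for all rankings at once, without being told the ranking. If the capacity $K$ is at most $N/2$, then for all but a vanishing fraction of the rankings the optimal regret is of order $\sqrt{T\log(N/K)}$. If the ranking is known, then for every revenue vector and every horizon the regret, averaged over rankings, is at most $\sqrt T$ times logarithmic factors.

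## 1. Introduction

This note concerns a seller who repeatedly offers at most $K$ out of $N$ products to customers who choose according to a multinomial logit (MNL) model with unknown preference parameters. Performance over $T$ periods is measured by the regret, the expected revenue lost relative to a seller who knows the parameters.

Agrawal *et al.* [1,2] give policies with regret $\sqrt{NT}$, up to logarithmic factors, when the preference parameters are at most one. Saha and Gaillard [14] treat larger parameters at the price of an extra factor. Chen and Wang [5] prove a $\sqrt{NT}$ lower bound for equal revenues. Peeters and den Boer [11] extend it to every revenue vector when $K<N/2$, with a constant that depends on $K/N$ and on the smallest revenue. Without a capacity constraint, the rate is $\sqrt T$ [6].

The hard instances of [11] are small perturbations of the preference vector $v_i=s/(K(w_i-s))$, where $w_i$ is the revenue of product $i$ and $s$ is a constant. Under this vector, of any two products the more profitable one is the less popular one. For distinct revenues this is just one of $N!$ possible popularity rankings. Is the problem equally hard for the other rankings? And what does a seller gain from knowing the ranking, for instance from a best-seller list?

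In this note, we show that the factor $\sqrt N$ is exceptional. To each ranking we attach an index between $0$ and $\sqrt N$, and we prove lower and upper regret bounds in terms of it (Theorems 1 and 2). The lower bound holds even if the ranking is known, and the upper bound is attained without this knowledge. For a typical ranking, the index is of order $\sqrt{\log(N/K)}$ (Theorem 4). In particular, if $K/N$ is fixed, the regret of a typical ranking does not grow with $N$ at all. These results need distinct revenues and a long horizon. If the ranking is known, both requirements can be dropped for typical rankings at the cost of logarithmic factors (Theorem 3).

We are not aware of earlier regret bounds for this model in terms of the ranking. Gap-dependent bounds, such as those of Yang [15], do not yield our results, because a ranking does not bound the gaps from below. The closest use of ordinal information is in posted pricing (Kleinberg and Leighton [9]), which corresponds to $K=1$ and a ranking opposite to the revenues.

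## 2. Model and main results

There are $N\ge2$ products, indexed by $[N]:=\{1,\dots,N\}$. Product $i$ has a known revenue $w_i\in(0,1]$ and an unknown preference parameter $v_i\in[0,\infty)$. For a vector $x$ we write $x(S):=\sum_{i\in S}x_i$.

In period $t\in[T]$, the seller offers an assortment $S_t\in\mathcal A_K:=\{S\subseteq[N]:|S|\le K\}$, where $K\in[N]$. The customer's choice $Y_t$ equals $i\in S_t\cup\{0\}$ with probability $v_i/(1+v(S_t))$. Here $0$ stands for no purchase, with $v_0:=1$ and $w_0:=0$. A policy $\pi$ chooses $S_t$, possibly at random, from $w$, $K$, $T$ and the past observations. We put

$$r(S,v):=\frac{\sum_{i\in S}v_iw_i}{1+v(S)},\qquad \varrho^*:=\max_{S\in\mathcal A_K}r(S,v),\qquad \Delta_\pi(T,v):=\sum_{t=1}^T\mathbb E\big[\varrho^*-r(S_t,v)\big].$$

We often use the following standard identity (see, e.g., [13]), valid for all real $\theta$:

$$\theta-r(S,v)=\frac{\theta-\sum_{i\in S}v_i(w_i-\theta)}{1+v(S)}.\tag{2.1}$$

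A *ranking* is a permutation $\sigma$ of $[N]$, where $\sigma(i)$ is the position of product $i$. The preference vectors compatible with $\sigma$, and the worst-case regret over them, are

$$\mathcal V_\sigma:=\{v\in[0,\infty)^N: v_j\ge v_i\text{ whenever }\sigma(j)<\sigma(i)\},\qquad \Delta_\pi(T,\sigma):=\sup_{v\in\mathcal V_\sigma}\Delta_\pi(T,v).$$

Product $j$ *dominates* product $i$ if $\sigma(j)<\sigma(i)$ and $w_j\ge w_i$. A set is *closed* if it contains all dominators of its members. It is an *antichain* if no member dominates another.

A *contest* is a pair $(I,A)$ of disjoint sets of products such that $|I|<K<|I|+|A|$ and every dominator of a member of $I\cup A$ belongs to $I$. One should think of the products in $I$ as certain of a place, while the antichain $A$ competes for the other $K-|I|$ places. For integers $1\le m<L$, let

$$g(L,m):=\begin{cases}\sqrt{Lm},&m\le L/2,\\[2pt] (L-m)\sqrt{\log\big(eL/(L-m)\big)},&m>L/2.\end{cases}$$

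The index of the ranking is

$$\Phi(\sigma):=\max_{\text{contests }(I,A)}\frac{g(|A|,K-|I|)}{\sqrt K},$$

with $\Phi(\sigma):=0$ if there is no contest. Since $g(L,m)\le\sqrt{Lm}$, we have $\Phi(\sigma)\le\sqrt N$. Equality holds if $K\le N/2$, the revenues are distinct, and $\sigma$ is opposite to the revenue order. If $\sigma$ agrees with the revenue order, then $\Phi(\sigma)=0$.

Let $\underline w:=\min_{i\in[N]}w_i$, and let $\delta$ be the smallest distance between two of the numbers $w_0,w_1,\dots,w_N$. For distinct revenues, $0<\delta\le\min\{\underline w,1/N\}$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $c_0$ is a sufficiently large universal constant.

**Theorem 1.** *Suppose that the revenues are distinct and $T\ge\delta^{-c_0}$. Then, for every ranking $\sigma$ and every policy $\pi$, which may depend on $\sigma$,*

$$\Delta_\pi(T,\sigma)\ge c\,\underline w^2\,\Phi(\sigma)\sqrt T.$$

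**Theorem 2.** *Under the same assumptions, there is a single policy $\pi^*$ such that, for every ranking $\sigma$,*

$$\Delta_{\pi^*}(T,\sigma)\le C\,(1+\Phi(\sigma))\sqrt T.$$

The summand $1$ cannot be dropped in general; see Remark 1. We have not optimized $c_0$ or the power of $\underline w$.

The next result allows all horizons and all revenue vectors. Call a set $D$ *$m$-sparse* if each of its members has fewer than $m$ dominators in $D$. Let $Q$ be the set of products with fewer than $K$ dominators, known in the database literature as a skyband [10]. Let $\Gamma(\sigma)$ be the smallest number $\Gamma\ge1$ such that

$$|D|\le\Gamma\sqrt{mK}+\Gamma^2m\quad\text{for all }m\in\mathbb N\text{ and all }m\text{-sparse }D\subseteq Q.\tag{2.2}$$

**Theorem 3.** *For all $w$, $K$, $T$ and $\sigma$, there is a policy $\pi$, depending on $\sigma$, such that*

$$\Delta_\pi(T,\sigma)\le C\min\Big\{\Gamma(\sigma)\sqrt T\,\log^{3/2}(NT),\ T^{2/3}\log(NT)\Big\}.$$

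We do not claim that Theorem 3 is sharp for every ranking. Our last theorem evaluates $\Phi$ and bounds $\Gamma$ for random rankings.

**Theorem 4.**

*(a) Suppose that the revenues are distinct, $K\le N/2$, and $\sigma$ is uniformly distributed. Then, with probability at least $1-CN^{-c}$,*

$$c\sqrt{\log(N/K)}\le\Phi(\sigma)\le C\sqrt{\log(N/K)}.$$

*(b) For all $w$ and $K$, a uniformly distributed $\sigma$ satisfies $\mathbb E\,\Gamma(\sigma)\le C\log(2N/K)$.*

*(c) Suppose that $\sigma$ sorts the products by independent scores in $[0,1]$, each with its own density bounded by $\phi$. Then, for all $w$ and $K$, $\mathbb E\,\Phi(\sigma)+\mathbb E\,\Gamma(\sigma)\le C\sqrt{\phi N/K}$.*

Part (c) uses the smoothing model of Beier and Vöcking [4]. The densities may depend on the revenues, so popularity and revenue may be strongly negatively correlated. In all three parts only the ranking is random: the worst $v\in\mathcal V_\sigma$ is chosen afterwards.

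Theorems 1, 2 and 4(a) give the rate announced in the introduction.

**Corollary 1.** *Suppose that the revenues are distinct, $K\le N/2$, and $T\ge\delta^{-c_0}$. Then, for all but a fraction $CN^{-c}$ of the rankings,*

$$c\,\underline w^2\sqrt{T\log(N/K)}\le\inf_\pi\Delta_\pi(T,\sigma)\le\Delta_{\pi^*}(T,\sigma)\le C\sqrt{T\log(N/K)}.$$

In Sections 3, 5 and 6, we relabel the products so that $\sigma$ is the identity.

## 3. Proof of Theorem 1

### 3.1. Proof outline

The proof has four steps. First, given a contest $(I,A)$, we construct a baseline vector in $\mathcal V_\sigma$ under which exactly the products of $A$ are tied for the last places. Second, we perturb this vector inside $\mathcal V_\sigma$ and bound the instantaneous regret. Third, we bound the Kullback–Leibler (KL) divergence between perturbations. Fourth, we average over the perturbations. The baseline generalizes the one in [11]. The averaging in Case 1 below is that of Chen and Wang [5], and Case 2 is a Fano-type argument.

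We may assume that a contest exists. Fix one that attains $\Phi(\sigma)$, and put $L:=|A|$ and $m:=K-|I|$. If $L/4<m<L/2$, we shrink $A$ to $2m$ products. This leaves a contest and decreases $g$ by at most a factor $\sqrt2$. Two cases remain: $m\le L/4$ (*Case 1*) and $m\ge L/2$ (*Case 2*).

### 3.2. Step 1: A baseline vector with a prescribed ranking

For $i\in[N]$, define

$$\tau_i:=\max\Big(\{\tfrac34\underline w\}\cup\{w_j:1\le j\le i,\ j\notin I\}\Big)+\frac\delta8\,\mathbf 1\{i\notin A\}.$$

If $i\in I\cup A$, then every product $j<i$ outside $I$ has $w_j\le w_i-\delta$. Also $\frac34\underline w\le w_i-\delta/4$. Hence

$$\tau_i\le w_i-\tfrac\delta8\ \text{ on }I,\qquad \tau_i=w_i\ \text{ on }A,\qquad \tau_i\ge w_i+\tfrac\delta8\ \text{ elsewhere}.$$

For the same reasons, $\tau_{i+1}\ge\tau_i$, and $\tau_{i+1}\ge\tau_i+\delta/8$ whenever $i$ or $i+1$ belongs to $A$.

Let $s:=\underline w/2$, so that $\underline w/4\le\tau_i-s\le1$. The numbers $\kappa_i:=(w_i-s)/(\tau_i-s)\le4/\underline w$ satisfy

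$$\kappa_i\ge1+\tfrac\delta8\ \text{ on }I,\qquad\kappa_i=1\ \text{ on }A,\qquad\kappa_i\le1-\tfrac\delta8\ \text{ elsewhere}.\tag{3.1}$$

Fix $0<\epsilon\le\delta^2/128$ and put $\kappa^*:=\kappa(I)+m$. Let $\lambda:=s/(\kappa^*+m\epsilon)$ in Case 1 and $\lambda:=s/\kappa^*$ in Case 2. The baseline vector is $v_i^0:=\lambda/(\tau_i-s)$. Since $K\le\kappa^*\le\kappa^*+m\epsilon\le4K/\underline w$,

$$\lambda\ge\frac{\underline w^2}{8K}\qquad\text{and}\qquad v_i^0\le\frac2K.\tag{3.2}$$

### 3.3. Step 2: Instantaneous regret of the perturbed vectors

For $X\subseteq A$, let $v^X$ be obtained from $v^0$ by multiplying the coordinates in $X$ by $1+\epsilon$ in Case 1, and by $1-\epsilon$ in Case 2. Put $M:=m$ in Case 1 and $M:=L-m$ in Case 2. Call an assortment $S$ *regular* if $|S|=K$ and $I\subseteq S\subseteq I\cup A$.

**Lemma 1.** *Let $X\subseteq A$ and $S\in\mathcal A_K$.*

*(a) We have $v^X\in\mathcal V_\sigma$.*

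*(b) If $|X|=M$, then $\varrho^*-r(S,v^X)$ is at least $\lambda\epsilon|X\setminus S|/4$ in Case 1, and at least $\lambda\epsilon|X\cap S|/4$ in Case 2.*

*(c) Suppose that $|X|=M$, or that we are in Case 1 and $|X|=M-1$. If $S$ is not regular, then $\varrho^*-r(S,v^X)\ge\delta^4/1024$.*

*Proof.* The vector $v^0$ is nonincreasing, and $v_i^0/v_{i+1}^0\ge1+\delta/8$ whenever $i$ or $i+1$ belongs to $A$. This gives (a).

Write $\mu_i:=v_i^X(w_i-s)$, and note that $1+v^X(S)\le4$ by (3.2). For (b), let $S^*:=I\cup X$ in Case 1 and $S^*:=I\cup(A\setminus X)$ in Case 2. Then $|S^*|=K$, and $\mu(S^*)=s$ by the choice of $\lambda$. By (3.1), every $\mu_i$ inside $S^*$ exceeds every $\mu_j$ outside $S^*$ by at least $\lambda\epsilon$. Therefore

$$s-\mu(S)\ge\lambda\epsilon|S^*\setminus S|\ge\lambda\epsilon|S\setminus S^*|.$$

By (2.1), it follows that $\varrho^*=s$ and that (b) holds.

If $S$ is not regular, then

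$$\kappa^*-\kappa(S)=\sum_{i\in I\setminus S}(\kappa_i-1)+\sum_{i\in S\setminus(I\cup A)}(1-\kappa_i)+K-|S|\ge\frac\delta8.$$

Thus $\mu(S)\le\lambda(\kappa^*-\delta/8+K\epsilon)\le s-\lambda\delta/16$, and so $r(S,v^X)\le s-\lambda\delta/64$. If $|X|=M$, then $\varrho^*=s$. If $|X|=M-1$ in Case 1, a regular assortment containing $X$ shows that $\varrho^*\ge s-\lambda\epsilon$. In both situations the loss is at least $\lambda\delta/128\ge\delta^4/1024$. ∎

### 3.4. Step 3: KL divergence

Let $\mathbb P_X$ and $\mathbb E_X$ refer to policy $\pi$ under $v^X$. Let $N_i$ be the number of periods in which product $i$ is offered.

**Lemma 2.** *For all $X,X'\subseteq A$,*

$$\mathrm{KL}(\mathbb P_X\,\|\,\mathbb P_{X'})\le\frac{4\epsilon^2}K\sum_{i\in X\triangle X'}\mathbb E_X[N_i].$$

*Proof.* For positive vectors $v$ and $v'$, the inequality $\log y\le y-1$ bounds the divergence between the choice distributions on $S$ by

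$$\sum_{i\in S}\frac{v_i\log(v_i/v_i')}{1+v(S)}+\log\frac{1+v'(S)}{1+v(S)}\le\frac1{1+v(S)}\sum_{i\in S}\frac{(v_i-v_i')^2}{v_i'}.\tag{3.3}$$

For $v^X$ and $v^{X'}$, each $i\in S\cap(X\triangle X')$ contributes at most $2v_i^0\epsilon^2\le4\epsilon^2/K$. The chain rule completes the proof. ∎

### 3.5. Step 4: Averaging over the perturbations

*Proof of Theorem 1.* Since $\Phi(\sigma)\le\sqrt N$, we may assume that $\Delta_\pi(T,\sigma)\le\sqrt{NT}$. Under each vector covered by Lemma 1(c), the expected number of periods with a nonregular assortment is then at most

$$1024\,\delta^{-4}\sqrt{NT}\le\frac T{10N},\tag{3.4}$$

because $c_0$ is large. For the same reason, both values of $\epsilon$ chosen below are at most $\delta^2/128$.

*Case 1.* Set $\epsilon^2:=KL/(48mT)$. Draw a uniform subset $X'\subseteq A$ of size $m-1$, and then a uniform $i\in A\setminus X'$. Equivalently, $X:=X'\cup\{i\}$ is a uniform subset of size $m$, and $i$ is uniform in $X$.

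By (3.4), $\sum_{j\in A}\mathbb E_{X'}[N_j]\le1.1\,mT$. Since $|A\setminus X'|\ge3L/4$, the average $\nu$ of $\mathbb E_{X'}[N_i]$ satisfies $\nu\le3mT/(2L)\le3T/8$. By Lemma 2 and the inequalities of Pinsker and Jensen, the average of $\mathbb E_X[N_i]$ is at most

$$\nu+T\sqrt{2\epsilon^2\nu/K}\le\frac{3T}8+\frac T4.$$

Lemma 1(b) and (3.2) now give

$$\Delta_\pi(T,\sigma)\ge\frac{\lambda\epsilon}4\cdot\frac{3mT}8\ge c\,\underline w^2\sqrt{LmT/K}.$$

*Case 2.* Choose $M$ disjoint groups in $A$, each of size $d:=\lfloor L/M\rfloor\ge2$. Draw $x_k$ uniformly from group $k$, independently for $k\in[M]$, and run the policy under $X:=\{x_1,\dots,x_M\}$. Independently, draw $k\in[M]$ and $t\in[T]$ uniformly, and draw a new uniform member $x'$ of group $k$. Put

$$\alpha:=\mathbb P(x_k\notin S_t),\qquad\beta:=\mathbb P(x'\notin S_t).$$

A regular assortment omits exactly $M$ products of $A$, so (3.4) gives $\beta\le1.1/d$. By symmetry, $\beta$ is also the probability that $x_k\notin S_t$ when the policy is run under the set obtained from $X$ by replacing $x_k$ with $x'$. Lemma 2 and data processing therefore yield $\mathrm{kl}(\alpha,\beta)\le8\epsilon^2T/K$, where $\mathrm{kl}$ is the divergence between Bernoulli laws.

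There is a universal $c'>0$ with $\mathrm{kl}(3/4,1.1/d)>c'\log d$ for all $d\ge2$. Setting $\epsilon^2:=c'K\log(d)/(8T)$ thus forces $\alpha\le3/4$. By Lemma 1(b),

$$\Delta_\pi(T,\sigma)\ge\frac{\lambda\epsilon}4\cdot\frac{MT}4\ge c\,\underline w^2M\sqrt{T\log(d)/K}.$$

Since $M\sqrt{\log d}\ge c\,g(L,m)$, the theorem follows. ∎

**Remark 1.** Let $K\ge2$. Give one product revenue $1$, a second product revenue $1/2$, and all others revenue at most $1/4$. Let all $v_i$ equal $1+\epsilon$, or let all of them equal $1-\epsilon$. Both vectors are compatible with every ranking.

For small $\epsilon$, (2.1) shows that under the first vector, offering only the first product beats every other assortment by $c\epsilon$. Under the second vector, it is worse by $c\epsilon$ than offering the first two products. By (3.3), the divergence per period is at most $C\epsilon^2$. Pinsker's inequality with $\epsilon=c/\sqrt T$ gives $\Delta_\pi(T,\sigma)\ge c\sqrt T$ for all $\pi$ and $\sigma$. This adapts the lower bound of [6].

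## 4. Proof of Theorem 2

### 4.1. Proof outline

First, we reduce regret minimization to the task of earning a given revenue target $\theta\le\varrho^*$. Second, we express this task in terms of the scores $v_i(w_i-\theta)^+$. Third, we show that after a short exploration the undecided products either form a contest or are harmless, and we hand them to a semi-bandit algorithm. Fourth, we remove the need to know $\Phi(\sigma)$ by doubling.

Searching over revenue levels with varying confidence is an idea of Chen, Wang and Zhou [6]. The epochs of Step 2 are due to Agrawal *et al.* [2], and accepting or rejecting products by their scores appears in Yang [15]. The link with the ranking is made in Step 3.

### 4.2. Step 1: From revenue targets to regret

A *routine* receives a target $\theta\in(0,1)$ and a length $n$, and offers assortments for $n$ periods without using earlier data. It may *halt* earlier, at a stopping time. Its *shortfall* is the expected sum of $(\theta-r(S_t,v))^+$ over the periods in which it operates.

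**Lemma 3.** *From a routine, a horizon $T$ and a number $a\ge1$, one can construct a policy that operates until period $T$ or until the routine halts, and that has the following property. Suppose that, under $v$, the shortfall is at most $a\sqrt n$ whenever $\theta\le\varrho^*$ and $T^{1/3}\le n\le4T$. Then the expected regret accumulated by the policy is at most $Ca\sqrt T$.*

*Proof.* Let $J:=\lceil\log_4T\rceil$. The policy has stages $k=\lceil J/3\rceil,\dots,J$, with parameters

$$n_k:=4^k,\qquad\epsilon_k:=8a2^{-k},\qquad H_k:=n_k\epsilon_k,\qquad R_k:=J-k+1.$$

A *run* in stage $k$ with target $\theta$ executes the routine with length $n_k$. It is *aborted* as soon as the sum of $\theta-w_{Y_t}$ over the run exceeds $H_k$. If $\theta\le0$, the run offers the empty assortment instead, and it is never aborted.

The policy maintains a level $\bar\theta$, initially $1$. A *test* in stage $k$ consists of up to $R_k$ runs with target $\theta=\bar\theta-\epsilon_k$. As soon as one of them is completed without being aborted, the next stage begins. If all are aborted, the test *fails*, $\bar\theta$ is replaced by $\theta$, and a new test starts.

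Since $n_J\ge T$, the stages cover the horizon unless the routine halts. Ignoring the horizon only increases the regret, so we let the procedure continue to its end. By optional stopping, we may replace $r(S_t,v)$ by $w_{Y_t}$ in the regret. A run in stage $k$ then costs at most

$$2H_k+n_k(\varrho^*-\theta)^+.\tag{4.1}$$

Call a test *low* if $\theta\le\varrho^*$, and *high* otherwise.

*Low tests.* Write $\theta-w_{Y_t}=(\theta-r(S_t,v))+(r(S_t,v)-w_{Y_t})$. By the shortfall bound and Doob's inequality, the largest partial sum within a run has expectation at most $(a+1)\sqrt{n_k}\le H_k/4$. So each run is aborted with conditional probability at most $1/4$.

Let $F_k$ be the number of low tests that fail in stage $k$. Given the earlier stages, $F_k\ge y$ has probability at most $4^{-R_ky}$ for each integer $y$. Hence the first two conditional moments of $F_k$ are at most $C4^{-R_k}$. Stage $k$ has at most $F_k+1$ low tests, and each of them satisfies

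$$\varrho^*-\theta\le\epsilon_k+\sum_{j\le k}\epsilon_jF_j.$$

Since $\sum_j\epsilon_j4^{-R_j}\le\epsilon_J\le\epsilon_k$, it follows from (4.1) that the low tests of stage $k$ have expected cost at most $CR_kH_k$.

*High tests.* Stage $k$ has at most $(\bar\theta-\varrho^*)^+/\epsilon_k$ high tests, where $\bar\theta$ is the level at the start of the stage. Each costs at most $2R_kH_k$. In the first stage, their total cost is thus at most $2R_kn_k\le C\sqrt T$.

For an integer $y\ge1$, at most one test in stage $k$ has $\theta-\varrho^*\in[(1+y)\epsilon_k,(2+y)\epsilon_k)$. A run of this test is completed only if it earns at least $n_k\varrho^*+yH_k$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-y^2}$. Consequently, the level passed on to stage $k+1$ satisfies

$$\mathbb E\big[(\bar\theta-\varrho^*)^+\big]\le3\epsilon_k+\sum_{y\ge1}R_ke^{-y^2}(3+y)\epsilon_k\le CR_k\epsilon_k,$$

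where the variable is taken to be zero if the routine has halted. So the high tests of stage $k+1$ have expected cost at most $CR_k^2H_k$.

Finally, $\sum_kR_k^2H_k\le Ca\sqrt T$. ∎

### 4.3. Step 2: Epochs and signals

Fix a target $\theta\in(0,1)$, and define

$$u_i:=(w_i-\theta)^+,\qquad\mu_i:=u_iv_i,\qquad f(y):=\frac y{1+y}.$$

To *select* $S\in\mathcal A_K$ for an *epoch* means to offer $\{i\in S:w_i>\theta\}$ until a no-purchase occurs. The expected length of the epoch equals the denominator in (2.1) for the offered set. Hence the epoch contributes $(\theta-\mu(S))^+\le1$ to the shortfall. Let $S^*$ consist of $K$ products with the largest scores $\mu_i$. By (2.1),

$$(\theta-\mu(S))^+\le\mu(S^*)-\mu(S)\qquad\text{if }\theta\le\varrho^*.\tag{4.2}$$

We describe routines that last at least $n$ epochs unless they halt. They are cut off after $n$ periods, which can only lower the shortfall.

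Let $W\subseteq S$ consist of a product $i$ and some of its dominators. Mark each purchase from $W$ during the epoch independently with probability $u_i$. The *signal* $\xi(i,W)$ is $1$ if some purchase is marked, and $0$ otherwise. It equals $1$ precisely when a marked purchase precedes the no-purchase. Therefore, given the past,

$$\mathbb P(\xi(i,W)=1)=f(u_iv(W)).\tag{4.3}$$

The purchase counts in an epoch are distributed as conditionally independent Poisson variables with means $v_iE$, where $E$ is standard exponential. We may therefore generate the signals $\xi(i,\{i\})$ of all products in advance, as vectors that are i.i.d. across epochs, and reveal only the selected ones.

### 4.4. Step 3: A routine that does not use the ranking

We need the following result of Zimmert, Luo and Wei [16, Theorem 3]. The additive term is the one from their Lemma 2.

**Proposition 1.** *Let $1\le m<L$. In each round, a learner picks $m$ out of $L$ arms, and observes and collects their rewards. The reward vectors are i.i.d. in $[0,1]^L$. There is an algorithm whose expected regret after $n$ rounds, relative to the best $m$ arms, is at most $C(g(L,m)\sqrt n+L^2)$.*

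Our routine has a parameter $\gamma\ge1$. Let $n':=\lceil n^{1/3}\rceil$ and $z:=\sqrt{2\log(T)/n'}$. For $T^{1/3}\le n\le4T$ and large $c_0$,

$$z\le\delta^3/42\qquad\text{and}\qquad Nn'+N^2\le\sqrt n.\tag{4.4}$$

The routine first selects each singleton $\{i\}$ for $n'$ epochs. The average signal $\hat p_i$ estimates $p_i:=f(\mu_i)$. Let $q$ be the $K$-th largest estimate, and put

$$I:=\{i:\hat p_i>q+2z\},\qquad A:=\{i:|\hat p_i-q|\le2z\},\qquad\bar p:=q+3z.$$

With $L:=|A|$ and $m:=K-|I|$, we have $1\le m\le L$. The routine continues as follows.

1. If $m=L$ or $\bar p>1/(K+\frac12)$, it selects $I$ together with $m$ fixed members of $A$ for $n$ epochs.
2. Otherwise, if $g(L,m)\sqrt{\bar p}>\gamma$, it halts.
3. Otherwise, it runs $\lceil n/b\rceil$ batches of $b:=\lceil1/\bar p\rceil$ epochs. In each batch it selects $I$ together with $m$ members of $A$, chosen by the algorithm of Proposition 1. The reward of a product is its largest signal in the batch.

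**Lemma 4.** *Let $v\in\mathcal V_\sigma$ and $T^{1/3}\le n\le4T$.*

*(a) If $\theta\le\varrho^*$, the shortfall is at most $C\gamma\sqrt n$.*

*(b) If $\gamma\ge\max\{1,\Phi(\sigma)\}$, then for every target the routine halts with probability at most $T^{-2}$.*

*Proof.* By Hoeffding's inequality, all $|\hat p_i-p_i|$ are at most $z$, except on an event of probability at most $2NT^{-4}\le T^{-2}$. This event and the initial exploration contribute at most $C\sqrt n$ to the shortfall. Outside this event, the $K$-th largest $p_i$ is within $z$ of $q$. Hence $I\subseteq S^*\subseteq I\cup A$, and

$$p_i\ge\bar p-6z\ \text{ on }I\cup A,\qquad p_i\le\bar p\ \text{ on }A.$$

(a) In option 1 with $m=L$, the routine selects $S^*$. In option 1 with $\bar p>1/(K+\frac12)$, (4.4) shows that every selected product has $p_i\ge1/(K+1)$, that is, $\mu_i\ge1/K$. In both situations $\mu(S)\ge\theta$, so there is no further shortfall. Option 2 adds nothing either.

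In option 3, the mean reward of product $i$ is $h(\mu_i)$, where $h(y):=1-(1+y)^{-b}$. Since $\bar p\le2/3$, whenever $f(y)\le\bar p$ we have

$$h'(y)=b(1-f(y))^{b+1}\ge b(1-\bar p)^{2+1/\bar p}\ge b/47.$$

Pairing the members of $S^*\setminus S$ with those of $S\setminus S^*$ shows that $b(\mu(S^*)-\mu(S))$ is at most $47$ times the regret of the batch. There are at most $\bar pn+1$ batches. By (4.2), (4.4) and Proposition 1, their shortfall is at most

$$C\big(g(L,m)\sqrt{\bar pn}+N^2\big)\le C\gamma\sqrt n.$$

(b) Suppose that option 1 does not apply, so that $m<L$ and $\bar p\le\min\{2/3,1/K\}$. If $\bar p\le42z/\delta$, then $g(L,m)\sqrt{\bar p}\le N\delta\le1$ by (4.4), and the routine does not halt.

Otherwise $p:=\bar p-6z>36z/\delta$. Let $j$ dominate some $i\in I\cup A$. Then $u_i>0$, so $u_j\ge u_i+\delta$ and $\mu_j\ge(1+\delta)\mu_i$. Hence

$$p_j\ge\frac{(1+\delta)p}{1+\delta p}\ge p+\frac{\delta p}6>\bar p,$$

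which implies $j\in I$. Thus $(I,A)$ is a contest for $\sigma$, and $g(L,m)\sqrt{\bar p}\le g(L,m)/\sqrt K\le\Phi(\sigma)\le\gamma$. ∎

### 4.5. Step 4: Doubling the parameter

*Proof of Theorem 2.* The policy $\pi^*$ starts with $\gamma=1$. It runs the policy of Lemma 3 with the routine above and with $a=C\gamma$, as in Lemma 4(a). Whenever the routine halts, $\pi^*$ doubles $\gamma$ and starts afresh. It never uses $\sigma$.

By Lemmas 3 and 4(a), each value of $\gamma$ contributes at most $C\gamma\sqrt T$ to the regret. The values up to and including the first $\gamma\ge\max\{1,\Phi(\sigma)\}$ thus contribute at most $C(1+\Phi(\sigma))\sqrt T$. At most $T$ runs start within the horizon. By Lemma 4(b), a larger value of $\gamma$ is therefore reached with probability at most $1/T$, which adds at most $1$ to the regret. ∎

## 5. Proof of Theorem 3

### 5.1. Proof outline

We keep Steps 1 and 2 of Section 4 and change only the routine. The sales of the dominators of a product give an upper confidence bound for that product. First, we pool these sales, as in confidence bands for monotone functions [7]. Second, we use (2.2) to count how often a selected product is overestimated. Third, we convert this count into a bound on the shortfall. We write $\Gamma:=\Gamma(\sigma)$.

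### 5.2. Step 1: Pooled confidence bounds

Let $x:=\log(2N^2n^2)$. If product $i$ has at least $m-1$ dominators, let $W_{i,m}$ consist of $i$ and its $m-1$ least popular dominators. Suppose that $i$ has been selected in $k$ epochs, and let $\hat p_{i,m}$ be the average of the signals $\xi(i,W_{i,m})$ in those epochs. Define

$$\bar p_{i,m}:=\Big(\sqrt{\hat p_{i,m}}+\sqrt{x/k}\Big)^2,\qquad U_i:=\min_m\frac{f^{-1}(\bar p_{i,m})}m,$$

where $f^{-1}(p):=\infty$ for $p\ge1$, and $U_i:=\infty$ if $k=0$. Let $B_i$ be the smallest $U_j$ among $i$ and its dominators.

In each of $n$ epochs, the routine selects the $K$ products with the largest $B_i$, breaking ties in favor of smaller labels. Every selected set is closed. It is therefore contained in $Q$, and all the signals above are observed.

Chernoff's bound and the inequality $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$ show that, with probability at least $1-1/n$,

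$$\Big|\sqrt{\hat p_{i,m}}-\sqrt{f(u_iv(W_{i,m}))}\Big|\le\sqrt{x/k}\qquad\text{for all }i,m,k.\tag{5.1}$$

The complementary event contributes at most $1$ to the shortfall, so we assume (5.1) from now on. Since $u_iv(W_{i,m})\ge m\mu_i$, and dominators have scores at least as large, we always have $B_i\ge\mu_i$.

### 5.3. Step 2: Counting overestimates

**Lemma 5.** *Let $\nu\le3/K$ and $0<\epsilon\le1/K$. The total number of times that a product $j$ with $\mu_j\le\nu$ is selected while $B_j\ge\nu+\epsilon$ is at most*

$$C\left(\frac{\Gamma\sqrt{xn}}\epsilon+\frac{\Gamma^2x^2}{K\epsilon^2}\right).$$

*Proof.* Let $D:=\{j\in Q:\mu_j\le\nu\}$. For $j\in D$, let $m_j-1$ be the number of its dominators in $D$, so that $m_j\le K$. Each such dominator $i$ has $u_jv_i\le\mu_i\le\nu$. Because $W_{j,m_j}$ uses the least popular dominators, $u_jv(W_{j,m_j})\le m_j\nu$.

Put $C_0:=30000$ and $\bar n:=C_0x/(K\epsilon^2)\ge K$. Suppose that $j$ has been selected $k\ge\bar n/m$ times, where $m=m_j$. Then $\sqrt{x/k}\le\epsilon\sqrt{mK/C_0}$. Using (5.1) and $f(m\nu)\le3m/K$, we obtain

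$$\bar p_{j,m}\le f(m\nu)+m\epsilon\Big(4\sqrt{3/C_0}+4/C_0\Big)<f(m\nu)+\frac{m\epsilon}{20}\le f(m\nu+m\epsilon).$$

The last step uses $m\nu\le3$ and $m\epsilon\le1$. Hence $B_j<\nu+\epsilon$.

It follows that the $k$-th selection of $j$ is counted only if $(k-1)m_j<\bar n$, which implies $m_j\le2\bar n/k$. For $y\ge1$, the set $\{j\in D:m_j\le y\}$ is $\lfloor y\rfloor$-sparse, and for $y<1$ it is empty. By (2.2), the count is at most

$$\sum_{k=1}^n\left(\Gamma\sqrt{\frac{2\bar nK}k}+\frac{2\Gamma^2\bar n}k\right).$$

Since $\sum_{k\le n}1/k\le x$, the claim follows. ∎

### 5.4. Step 3: Bounding the shortfall

*Proof of Theorem 3.* Let $\theta\le\varrho^*$. We show that the shortfall is at most $C\Gamma x^{3/2}\sqrt n$. It is trivially at most $n$, so we may assume that $\Gamma x\le\sqrt n$. Only epochs whose selected set $S$ has $\mu(S)<\theta$ contribute.

First consider such epochs in which all selected products have $B_j\ge3/K$. Since $\mu(S)<1$, at least $K/2$ of these products have $\mu_j\le2/K$. By Lemma 5 with $\nu=2/K$ and $\epsilon=1/K$, the number of these epochs is at most $C(\Gamma\sqrt{xn}+\Gamma^2x^2)\le C\Gamma x\sqrt n$. Each contributes at most $1$.

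In the remaining epochs, every unselected product has $\mu_i\le B_i<3/K$. Let $\lambda$ be the $K$-th largest score, and pair each $i\in S^*\setminus S$ with a different $j\in S\setminus S^*$. Then

$$\mu_j\le\lambda\le\mu_i\le B_j\qquad\text{and}\qquad\mu_i<3/K.$$

By (4.2), it suffices to bound the sum of $\mu_i-\mu_j$ over all pairs.

Each positive difference lies in $(2\epsilon,4\epsilon]$ for some $\epsilon\in\{1/K,1/(2K),1/(4K),\dots\}$. Then $\mu_j\le\lambda-\epsilon$ or $\mu_i\ge\lambda+\epsilon$. So this selection of $j$ is counted in Lemma 5 with $\nu=\lambda-\epsilon$ or with $\nu=\lambda$. With $\epsilon_0:=\Gamma x/(K\sqrt n)$, the sum over all pairs is therefore at most

$$4\epsilon_0Kn+C\sum_{\epsilon\ge\epsilon_0}\left(\Gamma\sqrt{xn}+\frac{\Gamma^2x^2}{K\epsilon}\right)\le C\Gamma x^{3/2}\sqrt n,$$

because at most $Cx$ values of $\epsilon$ occur in the sum. Lemma 3 now gives the first bound of the theorem.

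For the second bound, we may assume that $T^{1/3}\ge\log(NT)$. Round all revenues up to multiples of $1/d$, where $d:=\lceil T^{1/3}/\log(NT)\rceil$. This changes the regret by at most $T/d$. After rounding, an antichain has at most $d$ members. An $m$-sparse set splits into $m$ antichains, according to the number of dominators within the set. Hence $\Gamma\le\sqrt d$ for the rounded revenues, and the first bound gives regret at most

$$T/d+C\sqrt{dT}\log^{3/2}(NT)\le CT^{2/3}\log(NT).\qquad∎$$

## 6. Proof of Theorem 4

### 6.1. Proof outline

First, we bound the size of sparse sets by extending the classical first-moment bound for increasing subsequences [8]. This gives (b) and (c). For (a), note that in a contest $(I,A)$ the members of $A$ are records of the sequence $w_1,\dots,w_N$ once the entries in $I$ are deleted. The second and third steps show that the number of records obtainable by deleting fewer than $K$ entries is of order $\sqrt{K\log(N/K)}+\log(N/K)$. This is an area-constrained increasing subsequence problem; a different area constraint is studied in [3].

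Breaking ties between revenues in a fixed way only removes dominance relations, which cannot shrink $Q$ or the family of sparse sets. We may therefore assume that the revenues are distinct.

### 6.2. Step 1: Sparse sets

For a set $P$ of products, let $Z(P)$ be the maximum of $|D|/\sqrt m$ over all $m\in\mathbb N$ and all $m$-sparse $D\subseteq P$.

**Lemma 6.** *Let $\phi\ge1$. Suppose that, for every $k$, any $k$ given products of $P$ are ranked in any given order with probability at most $\phi^k/k!$. Then $\mathbb E\,Z(P)\le C\sqrt{\phi|P|}$.*

*Proof.* An order of $k$ products is determined by listing, for each position, the number of earlier products with a higher revenue. So at most $m^k$ orders make these products $m$-sparse. The probability that $P$ contains an $m$-sparse set of size $k$ is thus at most

$$\binom{|P|}k\frac{(m\phi)^k}{k!}\le\left(\frac{e^2m\phi|P|}{k^2}\right)^k.\tag{6.1}$$

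Subsets of $m$-sparse sets are $m$-sparse. For $y\ge2$, take $k=\lceil ey\sqrt{m\phi|P|}\rceil$ and sum over $m$ to obtain

$$\mathbb P\big(Z(P)>ey\sqrt{\phi|P|}\big)\le\sum_{m\ge1}y^{-4\sqrt m}\le Cy^{-2}.$$

Integrating over $y$ completes the proof. ∎

*Proof of Theorem 4(b) and (c).* In (c), the assumption of Lemma 6 holds for $P=[N]$, because an order corresponds to a subset of $[0,1]^k$ of volume $1/k!$. The claim follows from $\Phi\le Z([N])/\sqrt K$ and $\Gamma\le1+Z([N])/\sqrt K$.

In (b), the sequence $w_1,\dots,w_N$ is in uniformly random order. For integers $b\ge0$ with $2^bK<N$, define the block

$$P_b:=\{i\in[N]:2^bK<i\le2^{b+1}K\}.$$

Let $Q_b$ consist of the $i\in P_b$ for which $w_i$ exceeds the $K$-th largest of $w_1,\dots,w_{2^bK}$. Each $i\in P_b$ belongs to $Q_b$ with probability $K/(2^bK+1)$, so $\mathbb E|Q_b|\le K$. Given the set $Q_b$, the revenues at these positions are in uniformly random order. Lemma 6 and Jensen's inequality give $\mathbb E\,Z(Q_b)\le C\sqrt K$.

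Since $Q\subseteq[K]\cup\bigcup_bQ_b$, we have $\Gamma\le1+\big(Z([K])+\sum_bZ(Q_b)\big)/\sqrt K$. There are at most $\log_2(2N/K)$ blocks, which proves (b). ∎

For the remaining steps, let $K\le N/2$, and put $\ell:=\log(N/K)$ and $L_0:=\sqrt{K\ell}+\ell$. Then

$$\log N\le CL_0\qquad\text{and}\qquad\ell\le\min\{L_0,L_0^2/K\}\le4\ell.\tag{6.2}$$

### 6.3. Step 2: No contest is large

**Lemma 7.** *With probability at least $1-2/N$, every contest $(I,A)$ has $|A|\le CL_0$.*

*Proof.* Apply (6.1) with $P=[K]$, $m=\phi=1$ and $k=\lceil e^2\sqrt K+\log N\rceil$. With probability at least $1-1/N$, all antichains in $[K]$ have size at most $CL_0$. It remains to bound $|A\setminus[K]|$.

Let $d_i-1$ be the number of dominators of $i$. The $d_i$ are independent, and $d_i$ is uniform on $[i]$ (Rényi [12]). Fix a set $I$ with $|I|<K$. For $i\ge K$, let $h_i$ be the number of $j\in[i]$ whose revenue exceeds all revenues in $[i]\setminus I$. All these $j$ belong to $I$. At a position $i>K$, one of three things happens.

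- If $d_i>h_{i-1}+1$, then $h_i=h_{i-1}$.
- If $d_i\le h_{i-1}+1$ and $i\in I$, then $h_i=h_{i-1}+1$. We call this a *deletion*.
- If $d_i\le h_{i-1}+1$ and $i\notin I$, then $h_i=d_i-1$. We call this a *record*.

If $(I,A)$ is a contest, every member of $A\setminus[K]$ is a record.

Now consider all paths that start from some $h_K\in\{0,\dots,K-1\}$ and follow these rules, with a free choice between deletion and record whenever $d_i\le h_{i-1}+1$. For $\beta>0$, give a path the weight

$$\exp\big(\#\text{records}+\beta(h_N-h_K-\#\text{deletions})\big).$$

A step that is not a record leaves the weight unchanged. A record from state $h$ multiplies it by $e^{1+\beta(d_i-1-h)}$. So step $i$ multiplies the expected total weight by at most

$$1+\frac ei\sum_{j\ge0}e^{-\beta j}\le1+\frac ei\Big(1+\frac1\beta\Big).$$

The expected total weight of all paths is therefore at most $K\exp(e(1+1/\beta)\ell)$.

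The path of any set $I$ with $|I|<K$ has $h_K+\#\text{deletions}<K$. Its weight is thus at least $\exp(\#\text{records}-\beta K)$. By Markov's inequality, with probability at least $1-1/N$, all these paths satisfy

$$\#\text{records}\le\beta K+e(1+1/\beta)\ell+\log(NK).$$

Taking $\beta=\sqrt{\ell/K}$ and using (6.2) completes the proof. ∎

### 6.4. Step 3: A large antichain with few dominators

**Lemma 8.** *With probability at least $1-CN^{-c}$, there is an antichain $A\subseteq[N]\setminus[K]$ with $|A|\ge cL_0$ such that at most $K/2$ products dominate a member of $A$.*

*Proof.* Let $B:=\lfloor\log_2(N/K)\rfloor\ge1$, which is of the same order as $\ell$.

If $K<8B$, let $A$ consist of the $i>K$ with $d_i=1$. These products have no dominators. Their number is a sum of independent Bernoulli variables with mean at least $B/2\ge cL_0$. Chernoff's bound and (6.2) give the claim.

If $K\ge8B$, let $q:=\lfloor\sqrt{K/(8B)}\rfloor\ge1$, so that $K\ge qB\ge cL_0$. Generate the revenue order from independent uniform variables $V_1,\dots,V_N$ on $[0,1]$, where a smaller value means a higher revenue. For $0\le b<B$, put $y_b:=q^2/(2^bK)$. Take $q$ consecutive intervals of $\lfloor2^bK/q\rfloor$ positions in $P_b$, and cut $(y_b/2,y_b]$ into $q$ equal intervals of values. Pair the $j$-th interval of positions with the $j$-th highest interval of values, and call such a pair a *cell*.

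The expected number of points $(i,V_i)$ in a cell is at least $1/4$. So the $qB$ cells are occupied independently, each with probability at least $1-e^{-1/4}$. Let $A$ contain one product from each occupied cell. Later cells have higher revenues, so $A$ is an antichain.

A dominator $i$ of a member of $A$ either lies in $[K]$ and has $V_i\le y_0$, or lies in some $P_b$ with $b<B$ and has $V_i\le y_b$. The number of such $i$ is a sum of independent Bernoulli variables with mean $q^2(B+1)\le K/4$. By Chernoff's bound, this number is at most $K/2$ and $|A|\ge qB/10$, except with probability at most $2e^{-cL_0}\le2N^{-c}$. ∎

### 6.5. Step 4: Evaluating the index

*Proof of Theorem 4(a).* A contest with $L=|A|$ and $m=K-|I|$ satisfies $g(L,m)^2/K\le Lm/K\le\min\{L,L^2/K\}$. The upper bound thus follows from Lemma 7 and (6.2).

For the lower bound, take $A$ from Lemma 8. We may assume that $N$ exceeds a universal constant, so that $|A|\ge2$. Let $I_0$ be the set of all dominators of members of $A$, and put

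$$m:=\min\{\lceil K/2\rceil,\lfloor|A|/2\rfloor\}.$$

The sets $I_0\cup[p]$, for $p=0,\dots,K$, are closed and disjoint from $A$. Their sizes increase in steps of at most one, from $|I_0|\le K-m$ to at least $K$. So one of them has size $K-m$, and it forms a contest with $A$. Since $m\le|A|/2$, we conclude from (6.2) that

$$\Phi(\sigma)^2\ge\frac{m|A|}K\ge c\min\{L_0,L_0^2/K\}\ge c\log(N/K).\qquad∎$$
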